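\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rounds}{\mathrm{time}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Limit of Linear Speed-up on a Multi-Branching AND-OR Tree under the Critical Independent Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complete $r$-ary AND-OR tree of height $h$, for fixed $r\ge2$, under the critical independent and identical distribution. By a theorem of Tarsi (1983), depth-first search minimizes the expected number of probes. We ask how sequential a nearly optimal algorithm has to be. Suppose that $P$ leaves may be probed in each round, and that only rounds are counted. We show that the best speed-up over depth-first search is $P\exp(-(\log P)^2/h)$, up to a constant factor and up to factors in the exponent that are polylogarithmic in $h/\log P$. Thus linear speed-up is possible if $\log P=O(\sqrt{h/\log h})$, and impossible if $\log P\ge h^{1/2+\delta}$ for a fixed $\delta>0$. The impossibility holds for all algorithms, depth-first or not. Its proof shows that an efficient algorithm must follow a certain index rule at almost every level of the tree.

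\vspace{\baselineskip}

MSC[2010] 68T20; 68W40; 68W10
\end{abstract}

\section{Introduction}

A \emph{depth-first} algorithm on an AND-OR tree settles the value of each subtree that it enters before it probes a leaf elsewhere. In several situations nothing is lost by this discipline. Tarsi \cite{Ta83} proved that the left-to-right depth-first algorithm $\mathrm{SOLVE}$ is optimal on a balanced tree under a non-degenerate independent and identical distribution (IID). For general independent distributions, an optimal depth-first algorithm exists at height 2 (Shigemizu, Suzuki and Usami \cite{SSU18}; see also Greiner et al.\ \cite{GHJM06}), and need not exist at height 3 \cite{Su17}.

These results concern the existence of one optimal algorithm. They do not tell us how closely \emph{every} efficient algorithm must resemble depth-first search. The question has a concrete form. Depth-first search waits for the answer to one probe before choosing the next. If all efficient algorithms have to wait in much the same way, then there is a limit to parallel game-tree search.

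We work on the standard random game tree. Negating alternate levels turns the complete $r$-ary AND-OR tree of height $h$ into a tree $T_h$ of NAND-gates. Let $\xi\in(0,1)$ satisfy $\xi=1-\xi^r$. Under the \emph{critical IID}, each leaf of $T_h$ has value 1 with probability $\xi$, and then so does every node. Under any other IID, the root is almost deterministic for large $h$. The expected number of probes of $\mathrm{SOLVE}$ under the critical IID is $B^h$, where $B=\xi/(1-\xi)$ \cite{Pe80}. For $r=2$, $B$ is the golden ratio.

A \emph{parallel algorithm} proceeds in rounds. In round $t$ it probes a set $Q_t$ of new leaves, chosen on the basis of the earlier answers. It \emph{uses $P$ processors} if $|Q_t|\le P$ always holds. Other computation and communication are free. Let $\rounds(h,P)$ be the least expected number of rounds in which such an algorithm finds the value of the root under the critical IID. The \emph{speed-up} is $B^h/\rounds(h,P)$. By Tarsi's theorem it is at most $P$, and it is called \emph{linear} if it is $\Omega(P)$.

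In this paper, we determine how far linear speed-up goes, up to logarithmic factors in $\log P$.

\begin{theo}\label{theo:main}
Fix $r\ge2$. There are constants $c,C>0$ with the following property. Let $2\le P\le r^h$, $\ell=\log P$ and $\lambda=\log(3+h/\ell)$. Then, under the critical IID,
\[
c\,\exp\Bigl(\frac{c\,\ell^2}{\lambda^{20}h}\Bigr)
\le\frac{P\cdot\rounds(h,P)}{B^h}
\le\exp\Bigl(\frac{C\lambda\,\ell^2}{h}\Bigr)+\frac1P .
\]
\end{theo}

\begin{coro}\label{coro:main}
In the same setting, let $h\to\infty$.
\begin{enumerate}
\item If $\log P=O(\sqrt{h/\log h})$ then the speed-up is linear. If $P\to\infty$ and $\log P=o(\sqrt{h/\log h})$ then it is $(1-o(1))P$.
\item If $\log P/(\sqrt h\,\log^{10}h)\to\infty$ then the speed-up is $o(P)$.
\item For each $\delta\in(0,1]$ there is $\delta'>0$ such that the speed-up is $O(P^{1-\delta'})$ whenever $P\ge r^{\delta h}$.
\end{enumerate}
\end{coro}

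The closest earlier work is that of Karp and Zhang \cite{KZ98}. In the same model of rounds, they obtained linear speed-up over $\mathrm{SOLVE}$ with $h+1$ processors. Their guarantee holds for every truth assignment, whereas ours concerns the expectation. Alth\"ofer \cite{Al93} obtained linear average speed-up on random trees that are tall relative to the number of processors. Broder et al.\ \cite{BKRU91} studied lower bounds on parallel time for worst-case instances. For the critical IID, we know of no earlier linear speed-up with superpolynomially many processors (in $h$), and of no earlier lower bound of the kind in Corollary~\ref{coro:main}(2). Table~\ref{table:1} shows the resulting picture.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|}
\hline
Number of processors & Linear speed-up\\
\hline\hline
$P=h+1$ & Yes. Karp and Zhang \cite{KZ98}\\ \hline
$\log P=O(\sqrt{h/\log h})$ & Yes. Corollary~\ref{coro:main}(1)\\ \hline
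$\log P=\omega(\sqrt h\,\log^{10}h)$ & No. Corollary~\ref{coro:main}(2)\\ \hline
\end{tabular}
\caption{Linear speed-up on $T_h$ under the critical IID}
\label{table:1}
\end{table}

Our starting point is the hybrid argument of O'Donnell, Saks, Schramm and Servedio \cite{OSSS05}, in which probed variables are resampled. They observed that their inequality is tight for recursive compositions of read-once decision trees, a class that includes $\mathrm{SOLVE}$. We keep track of the exact loss in this argument. For the upper bound, we find moments at which two sibling subtrees can be advanced together at a very small loss. For the lower bound, we attach an index to each node, and show that a small loss forces the algorithm to work below the child of largest index. The next probe is then nearly predictable, which is incompatible with large rounds. An induction on blocks of levels multiplies the losses.

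Section~\ref{section:preliminaries} sets up the notation. Section~\ref{section:results} proves both bounds. Section~\ref{section:summary} comments on the exponent $1/2$ and lists open problems.

\section{Preliminaries}\label{section:preliminaries}

The distribution is always the critical IID. Constants $c,C>0$, and those hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $r$. Put $\theta=\xi^{r-1}$. Then $\xi>1/2$ and $1/\theta=B=1+\xi+\dots+\xi^{r-1}$. The inequality of arithmetic and geometric means gives $B\ge r\sqrt\theta$, that is, $B\ge r^{2/3}$. In particular,
\begin{equation}\label{eq:rtheta}
r\theta^2<1 .
\end{equation}

We write $x_v$ for the value of a node $v$, and $T_v$ for its subtree. The \emph{side nodes} of the path from $u$ up to $v$ are the siblings of the nodes of this path other than $v$.

\begin{defi}
Fix $\varepsilon\in(0,1/2]$, and let $\|\cdot\|$ be the $\ell_{1/(1-\varepsilon)}$-norm.
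\begin{enumerate}
\item A \emph{move} is a probability vector $p$ on the unprobed leaves. One leaf is drawn according to $p$ and probed. The \emph{price} of the move is $\|p\|$.
\item A \emph{history} lists the moves made, the leaves drawn and their values. A \emph{strategy} $A$ assigns to each history a move or the order to halt. We write $\cost(A)$ for its expected total price.
\item A \emph{process} $F$ is a real function of the history. Its \emph{drift} $\Delta F$ is its expected change under a given move. It is a \emph{submartingale} if its drift is always nonnegative. It is a \emph{martingale} if its expected change is always zero, even given the leaf drawn.
\end{enumerate}
\end{defi}

When a strategy is given, $\E F$ denotes the expectation of $F$ at the halting time.

A history induces a history of $T_v$: keep the steps whose leaf lies in $T_v$, and condition each move on $T_v$. A \emph{process at $v$} is a function of this induced history. A strategy induces a mixture of strategies on $T_v$, whose cost is the expected sum of the norms of the restrictions $p|_{T_v}$. Only one leaf is probed at a time. Hence processes $F,G$ on disjoint sets of subtrees satisfy the \emph{product rule}
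\[
\Delta(FG)=F\,\Delta G+G\,\Delta F .
\]
The conditional probability $\pi_v$ that $x_v=1$ is a martingale at $v$. We put $q_v=1-\pi_v$.

To \emph{confine} a martingale $F$ to an interval containing its initial value, we stop it just before the first step in which, for the leaf drawn, one of the two answers would take it out of the interval. The result $F^*$ is a martingale, and $\E f(F^*)\le\E f(F)$ for convex $f$. Each answer has probability at least $1-\xi$. Thus the probability of stopping is at most a constant times the probability that $F$ ever leaves the interval.

\begin{defi}
A \emph{coupling} at $v$ consists of a martingale $\zeta_v\in[0,1]$ with initial value $\xi$ and a submartingale $\alpha_v$ with initial value 0, both at $v$, such that
\begin{equation}\label{eq:legal}
(\zeta_v-\pi_v)_+\le\alpha_v\le\zeta_vq_v .
\end{equation}
We put $\chi_v=\zeta_v-\alpha_v$, $\beta_v=\pi_v-\chi_v$, $D_v=\alpha_v+\beta_v$ and $Z_v=\zeta_v-\xi$.
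\end{defi}

Condition \eqref{eq:legal} says that there is a bit $z_v$ of mean $\zeta_v$, nonnegatively correlated with $x_v$, such that $(x_v,z_v)$ equals $(0,1)$, $(1,0)$ and $(1,1)$ with probabilities $\alpha_v$, $\beta_v$ and $\chi_v$. The processes $\alpha_v$, $\beta_v$ and $-\chi_v$ have the same drift. Also $|\pi_v-\zeta_v|\le D_v\le1$.

Suppose that the children $w$ of $v$ carry couplings. Take the pairs $(x_w,z_w)$ independent, and apply NAND to both coordinates. This gives the \emph{product coupling} at $v$, for which
\begin{equation}\label{eq:product}
\zeta_v=1-\prod\zeta_w,\qquad
\alpha_v=\prod\pi_w-\prod\chi_w,\qquad
\beta_v=\prod\zeta_w-\prod\chi_w .
\end{equation}
We will start from couplings at all nodes $u$ of one height, and iterate \eqref{eq:product}. Let $\Delta_uF$ be the part of the drift contributed by the leaves in $T_u$. If a submartingale $F$ depends only on the histories of the nodes $u$, then $\Delta_uF\ge0$ for each $u$. The product rule gives
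\begin{equation}\label{eq:drift}
\Delta_u\alpha_v=\Delta_u\alpha_u\prod_s\chi_s ,
\end{equation}
where $s$ runs over the side nodes from $u$ to $v$.

The \emph{standard coupling} is obtained by starting at the leaves with $\zeta=\xi$, where $\alpha=0$ before the leaf is probed and $\alpha=\xi q$ afterwards. In other words, $z$ resamples the probed leaves, as in \cite{OSSS05}. Here $\zeta_v=\xi$ and $\chi_v\le\xi$ at every node. If $T_v$ is untouched then $\alpha_v=\beta_v=0$, and if $x_v$ is known to be 1 then $\alpha_v=0$.

\begin{lemm}\label{lemm:identity}
Suppose that a strategy finds the value of the root of $T_h$. Then, for the standard coupling,
\[
\E\sum_{\text{probes}}\ \prod_s\frac{\chi_s}{\xi}=B^h ,
\]
where $s$ runs over the side nodes from the probed leaf to the root.
\end{lemm}

\begin{proof}
At the root, $\E\alpha=\xi(1-\xi)$. By \eqref{eq:drift}, a probe contributes the drift $\xi(1-\xi)\prod_s\chi_s$. There are $(r-1)h$ side nodes.
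\end{proof}

The next lemma turns a bound in expectation into a bound for each move. It uses the Snell envelope from the theory of optimal stopping.

\begin{lemm}\label{lemm:snell}
Let $N$ be a martingale at $v$ with initial value 0. Suppose that every strategy $A$ on $T_v$ satisfies
\[
\E|\pi_v-\xi-N|\le2a\,\cost(A),\qquad \E N^2\le b\,\cost(A).
\]
Then there is a coupling at $v$ such that $\Delta\alpha_v\le(a+Cb)\|p\|$ for every move $p$, and $\E Z_v^2\le b\,\cost(A)$ for every $A$.
\end{lemm}

\begin{proof}
We omit the suffix $v$. Let $\zeta^*$ be $\xi+N$ confined to $[0,1]$. By Doob's inequality, stopping has probability $O(\E N^2)$. Since $\zeta^*-\pi$ has mean 0, we get $\E(\zeta^*-\pi)_+\le a'\cost(A)$ with $a'=a+Cb$.

For each history, let $F$ be the supremum, over all continuations, of the expected final value of $(\zeta^*-\pi)_+$ minus $a'$ times the expected further price. Then $F$ has initial value 0, $F\ge(\zeta^*-\pi)_+$ and $\Delta F\le a'\|p\|$. Put $F'=\min(F,\zeta^*q)$.

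Start with $(\zeta,\alpha)=(\zeta^*,F')$. Just before a move is carried out, we may \emph{freeze}. From then on, $\zeta$ keeps its value and $\alpha=\zeta q$, so that all later drifts vanish. If $F\ge\zeta^*q$, we freeze, and the drift of $\alpha$ is 0. Otherwise $\Delta F'\le\Delta F$. In this case we do not freeze if $\Delta F'\ge0$. If $\Delta F'<0$, we freeze with the probability $f$ for which $f\cdot(\zeta^*q-F')+(1-f)\Delta F'=0$. In all cases the drift of $\alpha$ lies in $[0,a'\|p\|]$.

Finally, average $(\zeta,\alpha)$ over the freezing decisions, given the history. Condition \eqref{eq:legal} is preserved by averaging. The resulting $\zeta$ is an average of stopped copies of $\xi+N$. Hence it is a martingale and $\E Z^2\le\E N^2$.
\end{proof}

\section{Results}\label{section:results}

\subsection{The upper bound}

\begin{theo}\label{theo:upper}
Let $m$ be sufficiently large, $n=2m+1$ and $\rho=\theta^m$. For every $h$, there is a parallel algorithm that finds the value of the root of $T_h$ with at most $B^h(1-\rho^2)^{-h/n}$ probes and at most $B^h(1-c\rho)^{\lfloor h/n\rfloor}$ rounds, both in expectation.
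\end{theo}

\begin{proof}
Step 1: An algorithm on $T_n$. Let $w_1,w_2$ be the first two children of the root. A leaf below $w_i$ is \emph{primary} if every node on its path at odd distance below $w_i$ is a leftmost child. We run $\mathrm{SOLVE}$ on $w_1$ and on $w_2$, and interleave the runs by the first applicable rule below.
\begin{itemize}
\item If the run on $w_1$ is unfinished and its next leaf is not primary, probe that leaf.
\item If the same holds for $w_2$, probe its next leaf.
\item Probe the next leaves of all unfinished runs simultaneously.
\end{itemize}
We halt when $w_1$ or $w_2$ is found to be 0. If both are 1, we treat the remaining children as $\mathrm{SOLVE}$ does. Let $W$ be the number of probes, and $J$ the number of rounds with two probes.

Use the standard coupling. When the run on $w_i$ is about to probe a primary leaf, the side nodes at odd distance below $w_i$ are untouched. Those at even distance are untouched or known to be 1. By \eqref{eq:product}, going up the path, we have alternately $\alpha=0$ and $\beta=0$. Thus $\alpha_{w_i}=0$. Just after that probe, $\alpha_{w_i}$ has mean $\xi(1-\xi)\theta^{2m}$, and so it is at most $\xi\rho^2$.

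Order the two probes of a round arbitrarily. Whenever one run probes, the other is just before a primary probe, just after one, or finished with value 1. All other side nodes are untouched or known to be 1. Hence each product in Lemma~\ref{lemm:identity} lies in $[1-\rho^2,1]$, and
\begin{equation}\label{eq:work}
B^n\le\E W\le B^n/(1-\rho^2).
\end{equation}

Let $\Pi_m$ be the number of primary leaves probed by a complete run of $\mathrm{SOLVE}$ on a tree of height $2m$. Then $\Pi_m$ is a sum of up to $r$ copies of $\Pi_{m-1}$. The $i$th copy is included with probability $\xi^{i-1}$, and this event depends only on the earlier subtrees. Thus $\E\Pi_m=B^m$ and $\E\Pi_m^2\le B\,\E\Pi_{m-1}^2+r^2B^{2m-2}$, whence $\E\Pi_m^2\lesssim B^{2m}$. Now $J$ is the minimum of two independent copies of $\Pi_m$. By the Paley--Zygmund inequality,
\[
\E J\gtrsim B^m\gtrsim\rho B^n .
\]
The number of all probes of $\mathrm{SOLVE}$ obeys the same recursion, one level at a time. Since $W$ is at most the sum of $r$ such numbers, $\E W^2\lesssim B^{2n}$.

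Step 2: Recursion. Start with $\mathrm{SOLVE}$ at height $h\bmod n$. To add $n$ levels, replace each probe of Step 1 by a call of the previous algorithm. Two simultaneous calls run in parallel, and we wait for both. The bound on the number of probes follows from \eqref{eq:work}.

Let $\tau$ and $\tau_{\mathrm{new}}$ be the numbers of rounds before and after $n$ levels are added. Put $t=\E\tau$, and assume $\|\tau\|_2\le C_1t$, where $\|\cdot\|_2$ is the $L^2$-norm. For an independent copy $\tau'$ of $\tau$, the Paley--Zygmund inequality gives $\E\min(\tau,\tau')\ge c(C_1)t$. Therefore, for large $m$,
\[
tB^n/2\le\E\tau_{\mathrm{new}}=t\,\E W-\E J\cdot\E\min(\tau,\tau')\le tB^n(1-c\rho).
\]
Moreover, $\tau_{\mathrm{new}}$ is at most the total duration of the $W$ calls. This total is $tW$ plus a sum of martingale differences. Hence
\[
\|\tau_{\mathrm{new}}\|_2\le t\|W\|_2+C_1t\sqrt{\E W}\le C(1+C_1B^{-n/2})\,\E\tau_{\mathrm{new}},
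\]
with $C$ independent of $C_1$. The assumption therefore persists if first $C_1$ and then $m$ is chosen large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:main}]
Take the largest $m$ admitted by Theorem~\ref{theo:upper} such that $c\rho\lfloor h/n\rfloor\ge2\ell$. Then $n\lesssim\lambda$, and maximality gives $\rho\lesssim\ell n/h$. The algorithm makes at most $B^h\exp(C\lambda\ell^2/h)$ probes in at most $B^h/P^2$ rounds, in expectation. Following Brent \cite{Br74}, split round $t$ into $\lceil|Q_t|/P\rceil$ rounds. This gives the bound. If there is no such $m$, then $\ell\gtrsim h$, and $\mathrm{SOLVE}$ itself satisfies the bound.
\end{proof}

\subsection{The lower bound: reduction to one block}

From now on, $k$ is a sufficiently large integer, and
\[
\eta=\frac1k,\qquad \varepsilon=\frac1{k\log^{10}k},\qquad
L=\Bigl\lceil\frac{11\log k}{\log B}\Bigr\rceil,\qquad n=k+L .
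\]
Note that $r^{\varepsilon n}\le2$ and $\theta^L\le k^{-11}$.

\begin{theo}\label{theo:lower}
Suppose that a parallel algorithm, possibly randomized, outputs the value of the root of $T_h$ with error probability at most $(1-\xi)/2$ under the critical IID. Then
\[
\E\sum_t|Q_t|^{1-\varepsilon}\ge cB^h\exp(-Ch/k^2).
\]
\end{theo}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:main}]
Theorem~\ref{theo:lower} gives
\[
P\cdot\rounds(h,P)\ge cB^h\exp(\varepsilon\ell-Ch/k^2).
\]
Take the least admissible $k$ with $\varepsilon\ell\ge2Ch/k^2$. Then $k\lesssim\lambda^{10}h/\ell$, and the exponent is at least $Ch/k^2\gtrsim\ell^2/(\lambda^{20}h)$.
\end{proof}

\begin{defi}
A coupling at the root has \emph{rate} $a$ if $\Delta\alpha\le a\|p\|$ for every move $p$, and $\E Z^2\le k^{-10}a\,\cost(A)$ for every strategy $A$.
\end{defi}

\begin{prop}\label{prop:block}
If $T_j$ has a coupling of rate $a$, then $T_{j+n}$ has a coupling of rate $(1+C/k)\theta^na$.
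\end{prop}

\begin{proof}[Proof of Theorem~\ref{theo:lower} from Proposition~\ref{prop:block}]
For $j<n$, every move on $T_j$ has price at least $r^{-\varepsilon j}\ge1/2$. Thus the standard coupling has rate $2\theta^j$. By induction, $T_h$ has a coupling of rate $a=2\theta^h\exp(Ch/k^2)$.

Turn the algorithm into a strategy $A$ (or a mixture of strategies): within each round, draw the next leaf uniformly from the remaining leaves of $Q_t$. The price of the round is $\sum_{i\le|Q_t|}i^{-\varepsilon}\le2|Q_t|^{1-\varepsilon}$. At the root, $\E\min(\pi,q)\le(1-\xi)/2$. Consequently
\[
(1-\xi)/2\le\E|\pi-\xi|\le\E D+\E|Z|\le2a\,\cost(A)+\sqrt{a\,\cost(A)} .
\]
Hence $\cost(A)\gtrsim1/a$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:block}.

\subsection{Accounting within a block}

In $T_{j+n}$, the roots of the copies of $T_j$ are the \emph{base nodes}. The \emph{level} of a node is its height above them. Base nodes carry the given coupling, and higher nodes carry product couplings. Fix a strategy $A$. None of the processes constructed below depends on $A$. For a family $F=(F_v)$, put
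\[
\av F_i=\theta^{n-i}\sum_{v\text{ on level }i}\E F_v .
\]
Thus $\av\alpha_i=\av\beta_i$. For a step and a base node $u$, put $d_u=\theta^n\Delta_u\alpha_u$. The \emph{mass} of a set of pairs (step, $u$) is the expected sum of $d_u$ over this set. The total mass is $M=\av\alpha_0$. Put $K=\theta^na\,\cost(A)$. The hypothesis on the rate and H\"older's inequality give
\begin{equation}\label{eq:base}
\E\sum_{\text{steps}}\|(d_u)_u\|\le K,\qquad M\le2K,\qquad \av{Z^2}_0\le2k^{-10}K .
\end{equation}

We first show that noise which is small in mean square fades on the way up.

\begin{lemm}\label{lemm:noise}
Suppose that each node $v$ on level $i$ carries martingales $f_v\in[0,1]$ and $N_v$, with initial values $\xi$ and $0$. Extend them upwards by $f_v=1-\prod f_w$ and $N_v=-\theta\sum N_w$, where $w$ runs over the children of $v$. Put $Y=f-\xi-N$. Then, for $i'\ge i$,
\[
\av{N^2}_{i'}=\theta^{i'-i}\av{N^2}_i,\qquad
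\av{|Y|}_{i'}^{1/2}\le\av{|Y|}_i^{1/2}+C\av{N^2}_i^{1/2}.
\]
\end{lemm}

\begin{proof}
The first assertion holds because martingales at disjoint subtrees are orthogonal.

Consider two $[0,1]$-valued martingales $\mu+X$ and $\mu'+X'$ on disjoint sets of subtrees, with initial values $\mu,\mu'$. Write $X=Y+N$ and $X'=Y'+N'$. Their product, minus $\mu\mu'+\mu'N+\mu N'$, equals $\mu'Y+\mu Y'+XX'$. We have
\[
|\mu'Y+\mu Y'+XX'|\le\mu'|Y|+\mu|Y'|+XX'+2|NX'|+2|N'X| .
\]
Indeed, it suffices to check $-XX'\le\mu'Y_++\mu Y'_++|NX'|+|N'X|$. If $X>0>X'$, this follows from $X\le Y_++|N|$ and $|X'|\le\mu'$. The other cases are symmetric or trivial. Also $\E XX'=0$. Multiplying the children one at a time, with $X_w=f_w-\xi$, we get
\[
\E|Y_v|\le\theta\sum\E|Y_w|+C\,\E\Bigl[\sum|N_w|\cdot\sum|X_w|\Bigr].
\]
Since $|X|\le1$, distinguishing whether $|X|\le2|N|$ gives
\begin{equation}\label{eq:square}
X^2\le2|Y|+4N^2 .
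\end{equation}
By the Cauchy--Schwarz inequality, $\av{|Y|}_{l+1}^{1/2}\le\av{|Y|}_l^{1/2}+C\av{N^2}_l^{1/2}$. Now sum the geometric series.
\end{proof}

With $w,w'$ running over the children of $v$, put
\[
\sigma_v=\sum_{w\ne w'}\alpha_w\alpha_{w'},\qquad
e_v=\sum_{w\ne w'}|Z_w|D_{w'},\qquad
S=\sum_{i=1}^k\av\sigma_i .
\]
The quantity $S$ measures wasted work. Let $m_0$ be the least integer with $\theta^{m_0}\le\eta$. Then $m_0\asymp\log k$ and $4m_0\le L$. At a given time, we use the following terms.
\begin{itemize}
\item A base node $u$ is \emph{tight} if $\prod_s\min(\chi_s/\xi,1)\ge1/2$, where $s$ runs over the side nodes from $u$ to its ancestor on level $k$.
\item A node $v$ on a level at least $L$ is \emph{quiet} if $|Z_y|\le\eta$ for all $y\in T_v$ within distance $2m_0$ of $v$.
\end{itemize}

\begin{lemm}\label{lemm:account}
The following hold on the levels $i\le k$ where the quantities are defined.
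\begin{enumerate}
\item $\av{Z^2}_i\lesssim k^{-10}K$, and $\av{\one[\text{not quiet at some time}]}_i\lesssim k^{-6}K$.
\item $\av e_i\lesssim k^{-5}K$ and $\av\alpha_i\le M+O(k^{-4}K)$. Moreover, $\av\alpha_k\le M-cS+O(k^{-4}K)$.
\item The pairs in which $u$ is not tight have mass $O(S+k^{-4}K)$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) Apply Lemma~\ref{lemm:noise} on level 0 with $f=\zeta$ and $N=Z$, and use \eqref{eq:square}. This gives the first bound. By Doob's inequality, the second quantity is at most $k^2\sum_{l\le2m_0}\theta^{-l}\av{Z^2}_{i-l}\lesssim k^{-6}K$.

(2) Number the children of $v$ so that $\alpha_1\alpha_2$ is the largest product. Telescoping \eqref{eq:product} gives
\[
\beta_v=\sum_w\alpha_w\prod_{w'<w}\chi_{w'}\prod_{w'>w}\zeta_{w'}
\le\sum_w\alpha_w\prod_{w'\ne w}\zeta_{w'}-\alpha_1\alpha_2\prod_{w'>2}\zeta_{w'}.
\]
The right-hand side is at most $\theta\sum\alpha_w-c\sigma_v+Ce_v$. Thus
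\[
\av\alpha_{i+1}\le\av\alpha_i-c\av\sigma_{i+1}+C\av e_{i+1}.
\]
From $|Z_w|D_{w'}\le k^{-5}D_{w'}+k^5Z_w^2$ we get $\av e_{i+1}\lesssim k^{-5}(\av\alpha_i+K)$. Induction on $i$ proves (2).

(3) Let $U_u^i$ be the product in the definition of tightness, restricted to the side nodes below level $i$. If $w$ is the ancestor of $u$ on level $i$, then $d_uU_u^i\le\theta^{n-i}\Delta_u\alpha_w$ by \eqref{eq:drift}. Also $U_u^i-U_u^{i+1}\lesssim U_u^i\sum_s(\alpha_s+|Z_s|)$, where $s$ runs over the siblings of $w$. The product rule for nonnegative submartingales gives
\[
\E\sum_{\text{steps}}(\alpha_s+|Z_s|)\Delta\alpha_w\le\E[(\alpha_s+|Z_s|)\alpha_w].
\]
Hence the expected sum of all $d_u(1-U_u^k)$ is $O(S+k^{-4}K)$.
\end{proof}

Next we bound the number of nodes that receive a noticeable amount of work. Put $H_i=\eta\,\av{\one[D>\eta\text{ at some time}]}_i$.

\begin{lemm}\label{lemm:count}
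$\sum_{i=L}^kH_i\lesssim K+kS$.
\end{lemm}

\begin{proof}
Step 1: Counting at the halting time. For $0<b\le1$ we claim
\begin{align*}
\theta\sum\min(\alpha_w,b)&\le\min(\beta_v,\theta b)+C\sigma_v/b+Ce_v,\\
\theta\sum\min(\beta_w,b)&\le\min(\alpha_v,r\theta b)+Cb\sum\alpha_w+Ce_v .
\end{align*}
Put $\theta_w=\prod_{w'\ne w}\min(\chi_{w'},\xi)$. Then $0\le\theta-\theta_w\le\sum_{w'\ne w}(\alpha_{w'}+|Z_{w'}|)$. The first inequality follows from $\beta_v\ge\sum\theta_w\alpha_w$ and from Bonferroni's inequality $\sum\min(\alpha_w,b)\le b+\sigma_v/b$. The second holds because $\sum\theta_w\min(\beta_w,b)$ is at most $\alpha_v$ and at most $r\theta b$.

Let $\Phi_\alpha(b)=\sum_{i\le k}\av{\min(\alpha,b)}_i$, and define $\Phi_\beta$ likewise. For $b\asymp\eta$, the claim and Lemma~\ref{lemm:account} give
\[
\Phi_\alpha(b)\le\Phi_\beta(\theta b)+O(K+kS),\qquad
\Phi_\beta(b)\le\Phi_\alpha(r\theta b)+O(K).
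\]
Thus $\Phi_\alpha(b)-\Phi_\alpha(r\theta^2b)\lesssim K+kS$, and the same holds for $\Phi_\beta$. By \eqref{eq:rtheta},
\begin{equation}\label{eq:endcount}
b\sum_{i\le k}\av{\one[D\ge2b]}_i\lesssim K+kS .
\end{equation}

Step 2: Work leaves a trace. Let $D^{(l)}$ be the sum of $D_y$ over the descendants $y$ at distance $l$ from $v$. Suppose that $v$ is quiet and $l<m_0$. Telescoping \eqref{eq:product} gives
\begin{equation}\label{eq:linear}
D^{(l)}=\theta\bigl(1+O(D^{(l+1)}+\eta)\bigr)D^{(l+1)} .
\end{equation}
If $D^{(l)}$ is below a small constant, then also $D^{(l+1)}\lesssim D^{(l)}$. Indeed, for a node $y$ at distance $l$ and its children $w$, we have $\alpha_w\lesssim\beta_y$. So all $\chi_w\ge\xi/2$, and $D_y\ge\sum_wD_w\prod_{w'\ne w}\chi_{w'}\gtrsim\sum D_w$.

It follows that $kD_v\asymp D^{(m_0)}$ whenever one of these two numbers is below a small constant. To see this, apply \eqref{eq:linear} inductively, starting from the end at which the number is small. The error terms have a small sum, since $D^{(l)}$ changes geometrically and $m_0\eta$ is small.

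The process $F=1-\prod_y(1-D_y)$, with $y$ at distance $m_0$, is a submartingale in $[0,1]$, and $F\asymp\min(1,D^{(m_0)})$. If $v$ is quiet and $D_v>\eta$, then $F\ge c$. From such a time on, $F$ ends at $c/2$ or above with probability at least $c/2$. In that case $v$ ends with $D_v\ge c'\eta$, or is not quiet. Therefore
\[
\prob[D_v>\eta\text{ at some time}]\lesssim
\prob[D_v\ge c'\eta\text{ at the end}]+\prob[v\text{ is ever not quiet}].
\]
Now use \eqref{eq:endcount} and Lemma~\ref{lemm:account}(1).
\end{proof}

\subsection{An index that predicts the next probe}

The following lemma is the core of the proof. It supplies a submartingale that behaves like $\sqrt{\alpha_w}$.

\begin{lemm}\label{lemm:index}
For each node $w$ on a level $i$ with $L\le i<k$, there is a submartingale $R_w\in[0,m_0+1]$ with initial value 0, depending only on the histories of the base nodes below $w$, such that the following hold whenever $w$ is quiet.
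\begin{enumerate}
\item $R_w\lesssim\min(\sqrt{\alpha_w},\,k\alpha_w)\log k$.
\item $(R_w+\eta)\,\Delta_uR_w\gtrsim\theta^{i-n}d_u/\log^6k$ for every tight $u$ below $w$.
\end{enumerate}
\end{lemm}

\begin{proof}
A node $y$ at even distance below $v$ is a \emph{witness} for $v$ if all nodes at even distance from $v$ on the path between them, including both ends, have value 0. Equivalently, $x_y=0$ and all side nodes at odd distance from $v$ have value 1.

For an ancestor $y$ of $u$ on level $l\le k$, put $\delta_y=\theta^{l-n}d_u$. If $u$ is tight, then any $t$ of its side nodes below level $k$ satisfy $\prod\pi_s\ge\prod\chi_s\ge\xi^t/2$. In particular, $\Delta_u\alpha_y\ge\delta_y/2$.

\medskip
Step 1: Submartingales from marks. Consider the descendants $y$ of some node on one level, with submartingales $\gamma_y\in[0,q_y/2]$ that depend only on the base histories below $y$. At a given time, imagine the following experiment, performed independently for each $y$. The node $y$ has value 0 and is marked with probability $\gamma_y$. It has value 0 and is unmarked with probability $q_y-\gamma_y$. Otherwise it has value 1 and is unmarked. An observer sees only the set $\mathcal M$ of marked nodes, and chooses an action. More marks never make fewer actions available. The payoff depends on the action and the values. Let $V$ be the largest expected payoff.

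For every set $\mathcal M$, let $\varphi(\mathcal M)$ be an action that is optimal when the nodes of $\mathcal M$ are 0 and the other nodes are conditioned on being unmarked. For $u$ below $y$,
\begin{equation}\label{eq:marks}
\Delta_uV\ge\Delta_u\gamma_y\cdot
\E\bigl[\mathrm{payoff}(\varphi(\mathcal M'\cup\{y\}))-\mathrm{payoff}(\varphi(\mathcal M'))\bigm|x_y=0\bigr],
\end{equation}
where $\mathcal M'=\mathcal M\setminus\{y\}$ and the expectation refers to the experiment. Indeed, the observer may keep the rule $\varphi$ after the move. Its expected payoff is affine in $(\gamma_y,\pi_y)$, and $\pi_y$ is a martingale. The expectation in \eqref{eq:marks} is nonnegative by the choice of $\varphi$. Thus $V$ is a submartingale.

\medskip
Step 2: Nodes that are almost certainly 1. Let $y$ be on a level at least $2m_0$, and let $0\le m\le m_0$. Mark each node $y'$ at distance $2m$ below $y$ with probability $\alpha_{y'}/2$. Put $\psi(b)=(b+\eta)\log(1+b/\eta)$. The observer announces $b\in[0,1]$ and receives $\psi(b)+\psi'(b)(\one[x_y=0]-b)$. As $\psi$ is convex, the best $b$ is the conditional probability that $x_y=0$. Hence the value $V_{y,m}$ lies in $[0,\psi(1)q_y]$.

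Let $u$ be tight and below $y'$. The expectation in \eqref{eq:marks} equals $\E\,\Gamma(b_1+\eta,b_0+\eta)$, where $\Gamma(s,t)=s\log(s/t)-s+t$, and $b_1,b_0$ are the announcements with $y'$ marked and unmarked. We have
\[
\E b_1=\prob[x_y=0\mid x_{y'}=0]\ge\theta^m/2,\qquad \E b_0\le2q_y .
\]
If $q_y+\eta\le1/16$, take the largest $m$ with $\theta^m\ge16(q_y+\eta)$. Since $\Gamma$ is jointly convex, the expectation is $\gtrsim\theta^m$. Hence
\[
\Delta_uV_{y,m}\gtrsim\theta^m\delta_{y'}=\theta^{-m}\delta_y\gtrsim\delta_y/(q_y+\eta).
\]
If $q_y+\eta>1/16$, the same lower bound holds for $\Delta_u\alpha_y$.

Let $V_y=\sum_mV_{y,m}/((m_0+1)\psi(1))$, so that $0\le V_y\le q_y$. Let $\kappa=c_1/\log^2k$, where the small constant $c_1$ is chosen in Step 4. Define
\[
\gamma_y=\tfrac14\bigl(\alpha_y+(\alpha_y+\kappa V_y-\kappa q_y)_+\bigr).
\]
This is a submartingale with $\alpha_y/4\le\gamma_y\le\alpha_y/2$. For tight $u$ below $y$,
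\begin{equation}\label{eq:gamma}
\Delta_u\gamma_y\ge\frac{\delta_y}8,\qquad\text{and}\qquad
\Delta_u\gamma_y\gtrsim\frac{\delta_y}{(q_y+\eta)\log^4k}\quad\text{if }\alpha_y\ge\kappa q_y .
\end{equation}

\medskip
Step 3: Definition of $R_w$ and proof of (1). Mark the nodes at distance $2m$ below $w$ with these probabilities $\gamma_y$. The observer picks one marked node or none, and receives 1 if it picks a witness for $w$, and 0 otherwise. Let $R_{w,m}$ be the value, and put $R_w=\sum_{m=0}^{m_0}R_{w,m}$. We show that
\begin{equation}\label{eq:terminal}
R_{w,m}\lesssim\min(\sqrt{\alpha_w},\,\theta^{-m}\alpha_w).
\end{equation}
The proof uses only $\gamma\le\alpha$ and the bound $|Z|\le\eta$ between $w$ and the marks. Thus it also applies to descendants of $w$, and its constant does not depend on $c_1$.

Give the nodes the bits $z$ of the product coupling. Let $\mathcal E_l$ be the event that some witness for $w$ at distance $2l$ has $z=1$. We first claim
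\begin{equation}\label{eq:union}
\prob[\mathcal E_l]\lesssim\theta^{-l}\alpha_w\qquad(l\le m).
\end{equation}
For $v$ at even distance from $w$, let $g_v$ be the probability that $v$ has a witness with $z=1$ on the level in question. On that level, $g_v=\alpha_v$. For $s$ at odd distance, let $g_s$ be the probability that some child of $s$ has such a witness. With products taken over children,
\begin{align*}
g_s&=1-\prod(1-g_v),&\beta_s&=\prod\zeta_v\cdot\Bigl(1-\prod(1-\alpha_v/\zeta_v)\Bigr),\\
g_v&=\prod\pi_s-\prod(\pi_s-g_s),&\alpha_v&=\prod\pi_s-\prod(\pi_s-\beta_s).
\end{align*}
A product of nonnegative decreasing affine functions of one variable is convex. Hence, if $\alpha_v\ge tg_v$ on one even level with $t\le\xi$, then $\beta_s\ge t'g_s$ and $\alpha_v\ge t'g_v$ on the next two levels, with $t'=t(\xi-\eta)^r/(\xi+\eta)=t\theta(1-O(\eta))$. Starting with $t=\xi$, we obtain \eqref{eq:union}.

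We now join the marks to the bits $z$ in two ways. First, since $\gamma_y\le\alpha_y$, we can arrange that every marked node has $z=1$. This gives $R_{w,m}\le\prob[\mathcal E_m]\lesssim\theta^{-m}\alpha_w$.

Second, we can arrange that the marks are independent of all the bits $z$. This is possible because $\gamma_y\zeta_y\le\alpha_y$ and, by \eqref{eq:legal}, $\gamma_y(1-\zeta_y)\le q_y-\alpha_y$. Consider the side nodes of the picked path at odd distances less than $2l$ from $w$. They all have $z=1$ with probability $O(\theta^l)$. If one of them has $z=0$ and the picked node is a witness, then the parent of that side node is a witness with $z=1$. By \eqref{eq:union}, $R_{w,m}\lesssim\theta^l+\theta^{-l}\alpha_w$ for all $l\le m$.

If $\alpha_w\ge\theta^{2m}$, take $l$ with $\theta^l\asymp\sqrt{\alpha_w}$. Otherwise $\theta^{-m}\alpha_w\le\sqrt{\alpha_w}$. This proves \eqref{eq:terminal} and (1).

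\medskip
Step 4: Proof of (2). Let $u$ be tight, and let $y_m$ be its ancestor at distance $2m$ below $w$. Let $\omega_m$ be the product of $\pi_s$ over the side nodes from $y_m$ to $w$ at odd distance from $w$. Then $\omega_m\ge\theta^m/2$. Consider the conditions
\[
(\mathrm I_m)\quad R_{w,m}\ge\omega_m/4,\qquad\qquad
(\mathrm{II}_m)\quad\alpha_{y_m}\ge\kappa q_{y_m}.
\]
We claim that if $(\mathrm I_m)$ fails, and $(\mathrm{II}_l)$ fails for all $l<m$, then
\begin{equation}\label{eq:efficient}
\Delta_uR_{w,m}\ge\tfrac12\,\omega_m\,\Delta_u\gamma_{y_m}.
\end{equation}

Put $y=y_m$. Given $x_y=0$, picking $y$ succeeds with probability $\omega_m$. By \eqref{eq:marks}, it suffices to show that $y'=\varphi(\mathcal M')$ is a witness with probability at most $\omega_m/2$, given $x_y=0$.

The probability that $y'$ is a witness for both values of $x_y$ is at most $R_{w,m}<\omega_m/4$. Suppose that it is a witness only when $x_y=0$. Let $y_l$ be the lowest of $y_0,\dots,y_{m-1}$ above $y'$. Then $y_l$ and all nodes between $y$ and $y_l$ change their values with $x_y$. Thus $y$ is also a witness for $w$. Moreover, $y'$ lies below a side node $s$ that is a child of $y_l$, since otherwise the child of $y_l$ above $y$ would be 1 regardless of $x_y$. So $y'$ is a witness for a child $w'$ of $s$.

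For given $s$ and $w'$, independence of disjoint subtrees bounds the probability of this by $(\omega_m/\pi_s)R_{w',m-l-1}$. We have $\pi_s\ge\xi/2$. By \eqref{eq:product} and the failure of $(\mathrm{II}_l)$,
\[
\alpha_{w'}\lesssim\beta_s\le\beta_s/\pi_s\le\alpha_{y_l}/q_{y_l}<\kappa .
\]
By \eqref{eq:terminal}, the sum over all $s$ and $w'$ is $O(\omega_mm_0\sqrt\kappa)$. This is at most $\omega_m/4$ if $c_1$ is small, and \eqref{eq:efficient} follows.

Let $m\le m_0$ be the least index at which $(\mathrm I_m)$ or $(\mathrm{II}_m)$ holds. We combine \eqref{eq:efficient} with \eqref{eq:gamma} and $\delta_{y_m}=\theta^{-2m}\delta_w$.

Case 1: There is no such index. Then \eqref{eq:efficient} at $m_0$ gives $\Delta_uR_w\gtrsim\delta_w/\eta$.

Case 2: $(\mathrm I_m)$ holds. Then $R_w\gtrsim\theta^m$. Also $\Delta_uR_w\gtrsim\theta^{-m}\delta_w$, by \eqref{eq:efficient} at $m-1$ if $m\ge1$, and by $R_{w,0}=\gamma_w$ if $m=0$.

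Case 3: $(\mathrm I_m)$ fails and $(\mathrm{II}_m)$ holds. Then $R_w\ge\omega_m\gamma_{y_m}$, so $R_w+\eta\gtrsim\kappa\theta^m(q_{y_m}+\eta)$. By \eqref{eq:efficient} at $m$, we have $\Delta_uR_w\gtrsim\theta^{-m}\delta_w/((q_{y_m}+\eta)\log^4k)$.

In each case (2) follows.
\end{proof}

Put $G_i=\av{\min(D,\eta)}_i$ and $G=\eta\sum_{i=L}^{k-1}G_i$. The next lemma bounds what a strategy saves by spreading its moves.

\begin{lemm}\label{lemm:saving}
$M\le K+\dfrac{C}{\log k}\,(\eta K+S+G)$.
\end{lemm}

\begin{proof}
Among siblings on a level $i$ with $L\le i<k$, the \emph{favorite} is the one with the largest index $R$, ties being broken to the left. On the other levels, it is the leftmost one. Let $X(u)$ be the number of non-favorites on the path from $u$ to a child of the root.

Fix $i$ with $L\le i<k$, and siblings $w,w'$ on level $i$. By the product rule,
\[
\E\sum_{\text{steps}}(R_{w'}+\eta)\Delta R_w\le\E\bigl[R_wR_{w'}+\eta R_w+\eta R_{w'}\bigr].
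\]
If both nodes end quiet, Lemma~\ref{lemm:index}(1) bounds the last bracket by a constant times
\[
\bigl(\min(\alpha_w,\eta)+\min(\alpha_{w'},\eta)+k\alpha_w\alpha_{w'}\bigr)\log^2k .
\]
To see this, distinguish whether $\sqrt{\alpha_w\alpha_{w'}}\ge\eta$. If one of them does not end quiet, the bracket is $O(\log^2k)$.

When $w'$ is the favorite, $R_{w'}\ge R_w$. By Lemma~\ref{lemm:index}(2), the pairs in which $u$ is tight and lies below a quiet non-favorite on level $i$ therefore have mass
\[
O\bigl((G_i+k\av\sigma_{i+1}+k^{-6}K)\log^8k\bigr).
\]
After $w$ first fails to be quiet, the remaining expected drift of $\alpha_w$ is at most 1. Thus tight base nodes below non-quiet nodes on level $i$ contribute mass $O(k^{-6}K)$. For non-tight $u$, we use $X(u)\le n$ and Lemma~\ref{lemm:account}(3). The remaining $2L$ levels contribute at most $2LM$. Altogether,
\begin{equation}\label{eq:wrong}
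\E\sum_{\text{steps}}\sum_ud_uX(u)\lesssim(K+kS+kG)\log^8k .
\end{equation}

At any time, at most $(nr)^t$ base nodes have $X(u)=t$. So the weights $\nu_u=\frac12(2nr)^{-X(u)}$ have sum at most 1. By H\"older's inequality,
\[
\|(d_u)_u\|\ge\sum_ud_u\nu_u^\varepsilon\ge\sum_ud_u\bigl(1-C\varepsilon(1+X(u))\log k\bigr).
\]
Sum over the steps, and apply \eqref{eq:base} and \eqref{eq:wrong}.
\end{proof}

\subsection{Completion of the induction}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
We construct a martingale at the root to which Lemma~\ref{lemm:snell} applies. We have to recover the terms $S$ and $G$ of Lemma~\ref{lemm:saving}. Below, $\pi$ without a suffix in an expectation refers to the root.

To recover $S$, apply Lemma~\ref{lemm:noise} on level $k$ with $f_v=\pi_v$ and $N_v=Z_v$. Let $N^{(k)}$ be the resulting martingale at the root. Since $|\pi_v-\zeta_v|\le D_v$, Lemma~\ref{lemm:account} gives
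\begin{equation}\label{eq:recoverS}
\E|\pi-\xi-N^{(k)}|\le2M-cS+C\eta K .
\end{equation}

To recover $G_i$, where $L\le i<k$, we treat small amounts of information on level $i$ as noise. Let $F_v=\pi_v-\zeta_v$, and let $F_v^*$ be $F_v$ confined to $[-\eta,\eta]$. Let $I_v$ indicate that it has been stopped. Then $\eta\av I_i\lesssim H_i$, and
\begin{align*}
|F_v-F_v^*|&\le(D_v+\eta)I_v\le D_v-\min(D_v,\eta)+2\eta I_v,\\
(F_v^*)^2&\le\eta\bigl(\min(D_v,\eta)+\eta I_v\bigr).
\end{align*}
Apply Lemma~\ref{lemm:noise} on level $i$ with $f_v=\pi_v$ and $N_v=Z_v+F_v^*$, and call the resulting martingale at the root $N^{(i)}$. On level $i$ we have
\begin{align*}
\av{|Y|}_i&\le2M-G_i+CH_i+Ck^{-4}K,\\
\av{N^2}_i&\lesssim\eta(G_i+H_i)+k^{-10}K .
\end{align*}
For any $t\in(0,1]$, the lemma bounds $\E|\pi-\xi-N^{(i)}|$ by $(1+t)\av{|Y|}_i+(C/t)\av{N^2}_i$. Taking $t$ to be a large constant times $\eta$, we get
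\begin{equation}\label{eq:recoverG}
\E|\pi-\xi-N^{(i)}|\le2M-G_i/2+CH_i+C\eta K .
\end{equation}

In all these applications, $\av{N^2}\lesssim K$ on the starting level, because $\E(F_v^*)^2\le\E|F_v|\le\E D_v$. At least $L$ levels lie above the starting level. Hence $\E(N^{(i)})^2\lesssim k^{-11}K$ for $L\le i\le k$.

Let $N$ be the convex combination that gives weight $c_2\eta$ to each $N^{(i)}$ with $L\le i<k$, and the remaining weight to $N^{(k)}$. By Lemma~\ref{lemm:count}, $\eta\sum H_i\lesssim\eta K+S$. If the constant $c_2$ is small, \eqref{eq:recoverS} and \eqref{eq:recoverG} give
\[
\E|\pi-\xi-N|\le2M-c(S+G)+C\eta K .
\]
For large $k$, Lemma~\ref{lemm:saving} now yields
\[
\E|\pi-\xi-N|\le2(1+C/k)K,\qquad\E N^2\le Ck^{-11}K .
\]
The martingale $N$ does not depend on $A$, and $K=\theta^na\,\cost(A)$. Since $Ck^{-11}\le k^{-10}$ for large $k$, Lemma~\ref{lemm:snell} gives a coupling of rate $(1+C/k)\theta^na$.
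\end{proof}

This completes the proofs of Theorems~\ref{theo:lower} and~\ref{theo:main}. Corollary~\ref{coro:main} follows by substitution.

\section{Concluding remarks}\label{section:summary}

\subsection{Where the exponent $1/2$ comes from}

Both proofs rest on the same quadratic relation. In Theorem~\ref{theo:upper}, primary leaves make up a fraction $\rho$ of the work, while one primary probe raises $\alpha$ by only about $\rho^2$. Thus we save a fraction $\rho$ of the time and waste a fraction $\rho^2$ of the work. Lemma~\ref{lemm:index} is the converse, with the index $R$ in the role of $\rho$. Ignoring logarithms, $h$ levels give the speed-up $e^{\rho h}$ and the overhead $e^{\rho^2h}$. The overhead stays bounded up to $\rho=h^{-1/2}$.

This relation uses the fact that odd and even levels carry the same factor $\theta$. Our proofs therefore do not cover balanced trees in which AND-gates and OR-gates have different numbers of children.

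\subsection{Summary and future directions}

For the complete $r$-ary AND-OR tree of height $h$, with fixed $r$ and under the critical IID, the situation is as follows.
\begin{enumerate}
\item (Tarsi \cite{Ta83}) A depth-first algorithm is optimal.
\item (Theorem~\ref{theo:upper}) Within a constant factor of the optimal number of probes, one can probe $\exp(c\sqrt{h/\log h})$ leaves per round on average.
\item (Theorem~\ref{theo:lower}) With $\exp(h^{1/2+\delta})$ processors, no algorithm has linear speed-up.
\end{enumerate}

Three questions remain. The first is whether the logarithmic factors can be removed, so that linear speed-up holds exactly when $\log P=O(\sqrt h)$. The second is to find the threshold when the two kinds of gates have different numbers of children. The third is to find the counterpart of Theorem~\ref{theo:main} for minimax trees with real leaf values.

\begin{thebibliography}{99}
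\bibitem{Al93} I. Alth\"ofer. A parallel game tree search algorithm with a linear speedup. \emph{J. Algorithms} 15 (1993) 175--198.

\bibitem{Br74} R. P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21 (1974) 201--206.

\bibitem{BKRU91} A. Z. Broder, A. R. Karlin, P. Raghavan and E. Upfal. On the parallel complexity of evaluating game trees. In \emph{Proc. 2nd ACM-SIAM SODA}, 1991.

\bibitem{GHJM06} R. Greiner, R. Hayward, M. Jankowska and M. Molloy. Finding optimal satisficing strategies for and-or trees. \emph{Artif. Intell.} 170 (2006) 19--58.

\bibitem{KZ98} R. M. Karp and Y. Zhang. On parallel evaluation of game trees. \emph{J. ACM} 45 (1998) 1050--1075.

\bibitem{OSSS05} R. O'Donnell, M. Saks, O. Schramm and R. A. Servedio. Every decision tree has an influential variable. In \emph{Proc. 46th IEEE FOCS}, 2005. arXiv:cs/0508071.

\bibitem{Pe80} J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. \emph{Artif. Intell.} 14 (1980) 113--138.

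\bibitem{SSU18} M. Shigemizu, T. Suzuki and K. Usami. Independent distributions on a multi-branching AND-OR tree of height 2. arXiv:1804.06601, 2018.

\bibitem{Su17} T. Suzuki. Non-depth-first search against independent distributions on an AND-OR tree. arXiv:1709.07358, 2017.

\bibitem{Ta83} M. Tarsi. Optimal search on some game trees. \emph{J. ACM} 30 (1983) 389--396.
\end{thebibliography}

\end{document}
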